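# Fractional Frequency Moments over Sub-Sampled Streams

Claude

*Autonomous unpublished manuscript*

**Abstract** A monitor that sees each element of a stream with probability $p$ can estimate the integer frequency moments of the whole stream, at the price of a factor $1/p$ in space. We ask what the moments between the integers cost. For every non-integer $k>0$ we determine the tradeoff among space, sampling probability and approximation factor for $F_k$. It has a polynomial part, where our bounds match up to logarithmic factors, and an exponential part, where they also differ by a constant in the exponent. For example, with $S$ bits the best factor for $F_{3/2}$ is about $(pS)^{-1/4}$ until $S$ reaches $p^{-1/2}$. After that it improves only with $\log S$, and a constant factor requires $2^{\Omega(1/p)}$ bits however long the stream is. The lower bounds rest on a general theorem about detecting changes in the numbers of multi-way collisions in a stream.

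**Keywords** data streams, fractional moments, sub-sampling, space lower bounds

## 1 Introduction

A router that samples its traffic loses information twice. Most packets are never inspected, and those that are inspected must be summarized in a small memory. McGregor, Pavan, Tirthapura and Woodruff [15] showed that the frequency moments survive both losses. From a sample of rate $p$, one can approximate $F_k$ within $1+\varepsilon$ in $\tilde O(p^{-1}m^{1-2/k})$ space, where $m$ is the universe size and $p$ is not too small.

Their algorithm writes $F_k$ as a combination of collision counts, which requires $k\ge 2$ to be an integer. Without sampling, integrality plays no role: $F_{3/2}$ takes polylogarithmic space [9], and the bound $\tilde O(m^{1-2/k})$ holds for all real $k>2$ [10]. On a sampled stream, $F_1$ needs one counter and $F_2$ needs about $1/p$ bits. What does $F_{3/2}$ need? More generally, how much of the accuracy present in the sample can be extracted with a given amount of memory?

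### 1.1 Problem Setting

The *original stream* $P$ has at most $n$ elements from $[m]$. Item $i$ occurs $f_i$ times, and $F_k(P)=\sum_i f_i^k$. Keeping each element independently with a known probability $p$ gives the *sampled stream* $L$, which the algorithm reads once. We fix a non-integer $k>0$ and write

$$k=j+\theta,\qquad j=\lfloor k\rfloor,\qquad 0<\theta<1 .$$

An item of frequency about $1/p$ may be missed altogether, so we assume a promise $F_k(P)\ge T$, where $T\ge p^{-k}$. For $k>1$, every stream of length at least $T$ satisfies the promise. The case $T=p^{-k}$ corresponds to the assumption $p=\tilde\Omega(n^{-1/k})$ in [15].

### 1.2 Our Results

For an approximation factor $\alpha\ge1$, define

$$\gamma=\begin{cases}\theta(1-\theta)/2,&k>1,\\ (1-k)/2,&k<1,\end{cases}\qquad d=\frac1{p\,\alpha^{1/\gamma}},\qquad \alpha^*=1+\big(p\ln(2p^kT)\big)^{-\gamma}.$$

For a constant $c>0$, let

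$$S_c(\alpha)=1+\frac{d^{1-\theta}e^{cd}}{p^{\max(k-1,0)}}+\mathbf 1_{k>2}\cdot\frac{m^{1-2/k}}{p\,\alpha^{4/k}} .\tag{1}$$

Below, $c$ and $C$ are positive constants depending only on $k$, and the lower bounds assume that $m$ and $n$ are large enough.

1. **Upper Bound:** For every $\alpha\ge C\alpha^*$, a factor $\alpha$ can be achieved in $\tilde O(S_C(\alpha))$ bits. The algorithm appears in Section 3.
2. **Hidden Collisions:** We bound how well an $S$-bit algorithm can distinguish two random streams that contain many singletons and differ slightly in their numbers of pairs, triples, and larger groups. This is proved in Section 4.
3. **Lower Bounds:** A factor $\alpha$ requires $\tilde\Omega(S_c(\alpha))$ bits, even on randomly ordered streams. No amount of space achieves $\alpha<c\alpha^*$. Both statements are proved in Section 5.

The tradeoff changes character at $d=1$, that is, at $\alpha=p^{-\gamma}$. For $k>1$ and $\alpha\ge Cp^{-\gamma}$, the space complexity is

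$$\tilde\Theta\left(1+\frac1{p^{\lfloor k\rfloor}\alpha^{2/\theta}}+\mathbf 1_{k>2}\cdot\frac{m^{1-2/k}}{p\,\alpha^{4/k}}\right).$$

At the turning point the middle term is $p^{1-k}$. For $1<k<2$ this interpolates between the costs of $F_1$ and $F_2$. For $k>2$ and $m$ near $p^{-k}$, it exceeds the last term by a power of $1/p$. Past the turning point the space grows exponentially in $d$.

In particular, take $T=p^{-k}e^{1/p}$. The sample then determines $F_k$ up to a constant factor, but extracting that estimate takes $2^{\Omega(1/p)}$ bits. For integer moments the dependence on $1/p$ is linear.

### 1.3 Related Work

The model and the algorithm for integer moments are from [15]. Lovett and Zhang [14] proved a near-optimal bound for the needle problem and observed that it restores the lower bounds withdrawn in [15]. We derive the last term of (1) from their theorem. For $p=1$, that term is the large-factor bound of Li et al. [13]. Our main contribution is the middle term.

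With independent samples and unlimited memory, the corresponding problem is Rényi entropy estimation. Acharya et al. [1] showed that non-integer orders need polynomially more samples than integer orders, and Wang [20] settled the sample complexity at each fixed non-integer order. Adibi and Krysta [2] give a rate at fixed accuracy that is uniform over orders above one. Their formulas already contain the factor that we write as $\alpha^{-1/\gamma}$. The exponent $\gamma$ for $k>1$ is therefore theirs, and our threshold $\alpha^*$ is a counterpart for Bernoulli sampling and unbounded $\alpha$. These results count samples and do not bound space.

Moment matching is the standard source of sample lower bounds for such problems [17, 21]. It was recently used under a memory constraint for Shannon entropy [22]. Gaining a logarithm through signed linear estimators is also well known [16, 21]. Our algorithm combines that idea with universe sampling [10], precision sampling [4] and distinct sampling [8]. The idea of estimating the error of a CountSketch from a second sketch appears in [12].

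The space needed to notice pairwise collisions is governed by the streaming switching lemma of Jaeger and Tessaro [11] and Dinur [7]. Shahaf, Ordentlich and Segev [19] gave an information-theoretic proof, and our divergence calculation is in the same spirit. For $1<k<2$ and $d\le 1$, our lower bound is essentially a bound of that kind. In the other cases both hard streams contain many collisions and agree in their low-order collision counts, and we need the more general theorem of Section 4.

## 2 Notation and Preliminaries

Let $g_i\sim\mathrm{Bin}(f_i,p)$ be the frequency of $i$ in $L$. We abbreviate $F_k(P)$ to $F_k$, and set $k'=\min(k,1)$ and $r=\min(k,2)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $k$. A tilde also hides powers of $\log(mn)$.

**Definition 1** An algorithm is an *$\alpha$-estimator* if, for every $P$ satisfying the promise, its output lies in $[F_k/\alpha,\alpha F_k]$ with probability at least $2/3$.

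Space is the number of bits carried from one element to the next, and is at least one. In the lower bounds, the algorithm may also use its position in $L$ and a random string free of charge.

Both directions of the tradeoff use a parameter $B\ge1$ of order $\alpha^{1/\gamma}$. Given $B$, set

$$A=B^{2\gamma},\qquad D=\frac1{pB},\qquad f_*=\begin{cases}B^{1-\theta},&k>1,\\1,&k<1.\end{cases}$$

Then $A=(B/f_*)^{1-\theta}$. For $k>1$ we also have

$$A=f_*^{\theta}\qquad\text{and}\qquad p^{1-k}D^{1-\theta}=p^{-j}/f_* .\tag{2}$$

We use three standard sketches, each with inverse polynomial failure probability. Both $F_0$ and $F_2$ can be approximated within any constant factor in $\tilde O(1)$ bits, the latter by a linear sketch [3, 5]. CountSketch [6] uses $\tilde O(s)$ bits to return $\hat x$ with $\|\hat x-x\|_\infty\le\|x_{-s}\|_2/\sqrt s$. Here $x_{-s}$ is the frequency vector $x$ with its $s$ largest entries removed. We need a version that never overestimates.

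**Lemma 1** *In $\tilde O(s)$ bits one can compute integers $\underline x_i$ such that, with high probability, $0\le\underline x_i\le x_i$ and $(x_i-\underline x_i)^r\le F_r(x)/s$ for all $i$.*

*Proof* Let $\Delta_0=\|x_{-s}\|_2/\sqrt s$. Each entry of $x_{-s}$ is at most $(F_r(x)/s)^{1/r}$, and $r\le2$, so $\Delta_0\le(F_r(x)/s)^{1/r}$.

Let $x'$ retain the $s$ largest entries of $\hat x$. Match each of the true top $s$ indices $a$ that was dropped with a distinct retained index $a'$ outside the true top $s$. Then $x_a\le x_{a'}+2\Delta_0$. Since $x'$ is $s$-sparse, it follows that

$$s\Delta_0^2\le\|x-x'\|_2^2\le s\Delta_0^2+3\|x_{-s}\|_2^2+8s\Delta_0^2=12s\Delta_0^2 .$$

An independent linear $F_2$ sketch, evaluated on $x-x'$, thus yields $\Delta\in[\Delta_0,5\Delta_0]$. The value $\max(0,\lceil\hat x_i-\Delta\rceil)$ lies in $[x_i-6\Delta_0,x_i]$. Running this procedure with $36s$ in place of $s$ proves the lemma. □

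Define the nondecreasing function

$$\phi(0)=0,\qquad \phi(g)=(g/p)^{\min(g,k)}\quad\text{for }g\ge1 .$$

**Lemma 2** *Let $p\le1/(j+2)$ and $g\sim\mathrm{Bin}(f,p)$. Then $\mathbb E[\phi(g)]\lesssim f^k$. Moreover, $\Pr[g\ge t]\gtrsim\min(1,pf)^t$ for integers $1\le t\le\min(f,j+1)$.*

*Proof* For $1\le t\le j$ we have $\phi(t)\Pr[g=t]\le(tf)^t\lesssim f^k$. By Jensen's inequality,

$$\mathbb E[g^k\mathbf 1_{g>j}]\le\mathbb E[g^{j+1}\mathbf 1_{g>j}]^{k/(j+1)}\lesssim\mathbb E\left[\binom g{j+1}\right]^{k/(j+1)}\le(pf)^k .$$

This proves the first claim. For the second, let $f'=\min(f,\lfloor1/p\rfloor)\ge t$. Then $\Pr[g\ge t]\ge\binom{f'}tp^t(1-p)^{f'}\ge(pf'/t)^t/4$. □

## 3 Upper Bound

**Theorem 1** *There is a constant $C$ such that for every $\alpha\ge C\alpha^*$ there is a one-pass $\alpha$-estimator using $\tilde O(S_C(\alpha))$ bits.*

The idea is as follows. Suppose $k>1$, and consider an item of frequency $f\le B$. Counting $j$-wise collisions credits it with about $f^j$. Counting $(j+1)$-wise collisions can safely credit it with $f^{j+1}/B^{1-\theta}$. The larger credit falls short of $f^k$ by a factor of at most $A$, and the worst case is $f=f_*$.

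Items of frequency above $1/p$ are visible directly, so for $B\ge1/p$ nonnegative weights are enough. For $B<1/p$ we must also handle frequencies between $B$ and $1/p$. This takes signed weights that are larger by a factor $e^{O(D)}$, and their variance causes the exponential cost.

### 3.1 The Algorithm

First thin $L$ by a further factor $j+2$, and let $p$ now denote the resulting rate. Take $B=(\alpha/C_1)^{1/\gamma}$ for a constant $C_1$ chosen later. If $k<1$, replace $B$ by $\min(B,1/p)$, so that $D\ge1$ in that case. Set

$$M=p^{-k}e^{4D},\qquad s=\left\lceil1+p^{k'-k}D^{1-\theta}e^{4D}+\mathbf 1_{k>2}\frac{m^{1-2/k}}{pA^{2/k}}\right\rceil .$$

When $C$ is large in terms of $C_1$, we have $B\ge1$ and $s\lesssim S_C(\alpha)$. We also have $M\lesssim T\le F_k$, with a constant that does not depend on $C_1$.

Let $b=\lceil(k+1)\log_2(2n)\rceil$, and let $U_1,\dots,U_m$ be pairwise independent and uniform on $2^{-b}\{1,\dots,2^b\}$. A *level* is a number $\rho\in\{1,1/2,\dots,2^{-b}\}$. The stream $L_\rho$ consists of the elements of $L$ whose item satisfies $U_i\le\rho$. All sketches use independent randomness and jointly fail with probability at most $0.01$. The constant $C_2$ is chosen in Section 3.2, and the function $u$ is defined in Section 3.3.

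---

**Algorithm 1:** $F_k(P)$

1. Compute $\hat F_0\in[F_0(L),2F_0(L)]$ and $\hat F_2\in[F_2(L),2F_2(L)]$. Let $Y=\max(M,\hat F_0/p^{k'})$. If $k>2$, also include $\hat F_2/p$ and $\big(\hat F_2/(pm^{1-2/k})\big)^{k/2}$ in this maximum.
2. For each level $\rho$, apply Lemma 1 to $L_\rho$ with parameter $C_2(b+1)s$, obtaining counts $\underline g_i^\rho$. Let $Z=\max_{\rho,i}\phi(\underline g_i^\rho)/\rho$.
3. If $D<1$, let $W=0$. Otherwise keep exact counts for each $L_\rho$, abandoning a level once it has more than $100s$ distinct items. Let $\rho^*$ be the largest level with $\rho^*\hat F_0\le s$. Let $W=\frac1{\rho^*}\sum_{i:U_i\le\rho^*}u(g_i)$, or $W=0$ if that level was abandoned.
4. Return $X=\max(Y,Z,W)$.

---

The space is $\tilde O(s)$. Let $V=F_k/A$. An item of $P$ is *heavy* if $f_i\ge1/p$. Any other item is *light* if $f_i\le jf_*$, and *middle* otherwise. Heavy and light items are called *covered*, and so are middle items when $D<1$. The next two lemmas are proved in Sections 3.2 and 3.3.

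**Lemma 3** *With probability at least $0.9$, we have $\max(Y,Z)\lesssim F_k$ and, if the covered items contribute at least half of $F_k$, also $\max(Y,Z)\gtrsim V$.*

**Lemma 4** *Suppose $D\ge1$. There is a number $\omega$ with $A^{-1}\sum_{i\text{ middle}}f_i^k\lesssim\omega\lesssim F_k$ such that $|W-\omega|\lesssim\sqrt{\omega Y}$ with probability at least $0.9$.*

*Proof of Theorem 1* Both conclusions hold with probability at least $0.8$. When $D\ge1$, Lemma 4 gives $\omega/2-O(Y)\le W\le2\omega+O(Y)$. Hence $X\lesssim F_k$ in all cases.

If the covered items contribute half of $F_k$, then $X\gtrsim V$ by Lemma 3. Otherwise $D\ge1$ and the middle items contribute half of $F_k$, so $\max(Y,W)\gtrsim\omega\gtrsim V$.

Thus $F_k/A\lesssim X\lesssim F_k$, with constants independent of $C_1$. The estimate $\sqrt A\,X$ is within a factor $O(\sqrt A)=O(\alpha/C_1)$ of $F_k$. Choose $C_1$ large enough. □

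### 3.2 Proof of Lemma 3

Let $\Phi=\sum_i\phi(g_i)$. Lemma 2 gives $\mathbb E[\Phi]\lesssim F_k$. Also $\mathbb E[F_2(L)]\le pF_2$, and a union bound gives $\Pr[\max_i\phi(g_i)/U_i>z]\le\mathbb E[\Phi]/z$. By Markov's inequality, with probability at least $0.95$ the sketches succeed and

$$\Phi\lesssim F_k,\qquad F_2(L)\lesssim pF_2,\qquad\max_i\frac{\phi(g_i)}{U_i}\lesssim F_k,$$

$$F_r(L_\rho)\le100(b+1)\rho F_r(L)\quad\text{for all levels }\rho .\tag{3}$$

Call this event $\mathcal E$. On $\mathcal E$ we have $Z\lesssim F_k$, since no count is overestimated. We also have $Y\lesssim F_k$, because $F_0(L)/p^{k'}\le\Phi$ and, for $k>2$, $F_2\le\min(F_k,m^{1-2/k}F_k^{2/k})$.

Now suppose that the covered items contribute half of $F_k$. Since $Y\ge p^{-k}$, we may assume $V\ge C_3p^{-k}$ for a large constant $C_3$. Define

$$\Gamma=\begin{cases}p^kF_k,&k<1,\\ pV+p^kF_k,&1<k<2,\\ p\min(V,\,m^{1-2/k}V^{2/k}),&k>2,\end{cases}\qquad\kappa=\frac{sV}\Gamma .$$

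On $\mathcal E$, either $Y\ge V$ or $F_r(L)\lesssim\Gamma$. In the three cases this follows respectively from $F_k(L)=p^k\Phi$, from $F_k(L)\le F_0(L)+p^k\Phi$, and from the definition of $Y$.

We will need two bounds on $\kappa$:

$$\kappa\gtrsim p^{-r}F_k^{1-r/k}/A\gtrsim p^{-k}/A,\tag{4}$$

$$\kappa\gtrsim s/p\ge p^{-j-1}/f_*\qquad\text{if }k>1\text{ and }pf_*\le1 .\tag{5}$$

The second inequality in (4) is the promise, and the second in (5) follows from (2). For $k<1$ and $k>2$, the first inequalities follow by substituting the definitions of $\Gamma$ and $s$. For $1<k<2$ they follow from

$$\kappa\gtrsim s\min(1/p,\;p^{-k}/A),\qquad p^{-k}/A=p^{-1}(pf_*)^{-\theta},\qquad s\ge\max\big(1,1/(pf_*)\big)\ge(pf_*)^{-\theta}.$$

Next we choose an integer threshold $t_i$ for each covered item and put $w_i=\min(\phi(t_i),\kappa t_i^r)$. We claim that for a constant $c_0>0$,

$$w_i\Pr[g_i\ge t_i]\ge c_0f_i^k/A .\tag{6}$$

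**Case I: $i$ is heavy.** Take $t_i=\max(j+1,\lceil pf_i/2\rceil)$. Lemma 2 and a Chernoff bound give $\Pr[g_i\ge t_i]\gtrsim1$. We have $\phi(t_i)\gtrsim f_i^k$. By (4), $\kappa t_i^r\gtrsim f_i^rF_k^{1-r/k}/A\ge f_i^k/A$.

**Case II: $i$ is light.** Here $k>1$. Take $t_i=\min(f_i,j)$, so that $\Pr[g_i\ge t_i]\gtrsim(pf_i)^{t_i}\ge(pf_i)^k$. By (4), the product of this probability with $\kappa$ is $\gtrsim f_i^k/A$. Its product with $\phi(t_i)$ is $\gtrsim f_i^{t_i}\gtrsim f_i^j\gtrsim f_i^k/A$, since $f_i^\theta\lesssim f_*^\theta=A$.

**Case III: $i$ is middle and $D<1$.** Here $k>1$ and $p^{\theta-1}\le f_*<f_i<1/p$. Take $t_i=j+1$. Then $\phi(t_i)\ge p^{-k}\ge p^{-j-1}/f_*$, and (5) gives the same bound for $\kappa$ up to a constant. So the left side of (6) is $\gtrsim f_i^{j+1}/f_*\ge f_i^k/f_*^\theta=f_i^k/A$.

This proves (6). Let $C_0=200/c_0$, and let $\rho_i$ be the smallest level that is at least $\min(1,C_0w_i/V)$. By (6), $C_0w_i/V\ge1/F_k\ge2^{-b}$, so $\rho_i\le2C_0w_i/V$.

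The events $E_i=\{g_i\ge t_i,\ U_i\le\rho_i\}$ are pairwise independent. We show that one of them occurs with probability at least $0.99$. If $C_0w_i\le V$ for every covered item, then (6) gives $\sum_i\Pr[E_i]\ge100$, and Chebyshev's inequality applies. Otherwise some item has $\rho_i=1$ and $(t_i/p)^k\ge V/C_0\ge C_3p^{-k}/C_0$. For large $C_3$ this item is heavy with $pf_i\ge40$, and so $\Pr[E_i]\ge1-e^{-5}$.

Finally, suppose that $\mathcal E$ and some $E_i$ occur, and that $Y<V$. By Lemma 1 and (3),

$$\big(g_i-\underline g_i^{\rho_i}\big)^r\lesssim\frac{\rho_i\Gamma}{C_2s}\lesssim\frac{\kappa t_i^r\Gamma}{C_2sV}=\frac{t_i^r}{C_2}.$$

Choose $C_2$ so that the error is at most $t_i/(2j+4)$. If $t_i<2j+4$, the error is an integer smaller than one, so it vanishes. Otherwise $\underline g_i^{\rho_i}\ge t_i/2>k$. In both cases $\phi(\underline g_i^{\rho_i})\ge2^{-k}\phi(t_i)$, and therefore $Z\gtrsim w_i/\rho_i\gtrsim V$. □

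### 3.3 Proof of Lemma 4

For $x\ge0$, define

$$Q(x)=\int_0^{1/B}\frac{1-\cos\sqrt{tx}}{t^{1+\theta}}\,dt=x^\theta\int_0^{x/B}\frac{1-\cos\sqrt t}{t^{1+\theta}}\,dt\asymp x^\theta\min(1,x/B)^{1-\theta}.\tag{7}$$

This function has very small derivatives. For $a\ge1$, induction and integration by parts give

$$\frac{d^a}{dx^a}\cos\sqrt x=\frac{(-1)^a}{4^a(a-1)!}\int_{-1}^1(1-v^2)^{a-1}\cos(v\sqrt x)\,dv,$$

which is at most $1/a!$ in absolute value. Let $q_a$ be the $a$th forward difference of $Q$ at $0$. Then $q_0=0$, and for $a\ge1$,

$$|q_a|\le\sup_{x\ge0}|Q^{(a)}(x)|\le\frac{B^{\theta-a}}{(1-\theta)\,a!}.$$

Set $u(g)=0$ for $g\le j$. For $g=j+a$ with $a\ge1$, set

$$u(g)=p^{-k}+\binom gj\frac{(1-p)^a}{p^g}\,q_a .$$

Since $B\le1/p$, we have $|u(g)|\lesssim p^{-k}+p^{-j}B^\theta(2D)^a/a!\lesssim p^{-k}e^{2D}$.

Let $g\sim\mathrm{Bin}(f,p)$. If $f\le j$, then $u(g)=0$. If $f>j$, Newton's formula $Q(f-j)=\sum_a\binom{f-j}aq_a$ gives

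$$\mathbb E[u(g)]=p^{-k}\Pr[g>j]+\binom fj(1-p)^{f-j}Q(f-j).\tag{8}$$

Both terms are nonnegative, and both are $O(f^k)$ by Lemma 2 and (7). A middle item has $f>j$, $f\ge f_*$ and $(1-p)^f\ge1/4$. For such an item the second term is $\gtrsim f^k(f_*/B)^{1-\theta}=f^k/A$. Hence $\omega=\sum_i\mathbb E[u(g_i)]$ satisfies the stated bounds.

The first term of (8) controls the variance:

$$\mathbb E[u(g)^2]\lesssim p^{-2k}e^{4D}\Pr[g>j]\le M\,\mathbb E[u(g)] .$$

Let $W'=\sum_iu(g_i)$. With probability at least $0.98$, we have $\sum_iu(g_i)^2\lesssim M\omega$ and $|W'-\omega|\lesssim\sqrt{M\omega}$.

Condition on $L$ and on a correct value of $\hat F_0$. This fixes $\rho^*$ and leaves the $U_i$ random. By Markov's inequality, level $\rho^*$ is abandoned with probability at most $0.01$. The scaled sum defining $W$ has mean $W'$ and variance at most $\sum_iu(g_i)^2/\rho^*$. So with overall probability at least $0.9$, we have $|W-\omega|\lesssim\sqrt{M\omega/\rho^*}$. Since $s\ge p^{k'}M$,

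$$M/\rho^*\le\max(M,\,2M\hat F_0/s)\le2Y .\qquad\square$$

## 4 Hidden Collisions

**Definition 2** A *profile* is a function $\mu:\{1,2,\dots\}\to[0,\infty)$ with finite *mass* $\sum_gg\mu(g)$. The random stream $\mathcal S(\mu)$ contains, independently for each $g$, a $\mathrm{Poisson}(\mu(g))$ number of *flows* of size $g$. Each flow receives an independent uniform label in $[m]$ and contributes $g$ copies of it. The elements are ordered by independent uniform arrival times in $[0,1]$.

We write $\mathrm{TV}$ for total variation distance. Coupling the Poisson variables gives

$$\mathrm{TV}(\mathcal S(\mu),\mathcal S(\mu'))\le\sum_g|\mu(g)-\mu'(g)| .\tag{9}$$

The next theorem shows that an algorithm with little memory misses much larger differences, provided that there are many singletons.

**Theorem 2** *Let $\mu$ and $\mu'$ be profiles of equal mass with $\mu(1),\mu'(1)\ge K>0$. For any deterministic one-pass algorithm with $S$ bits, the total variation distance between its final states on $\mathcal S(\mu)$ and $\mathcal S(\mu')$ is at most*

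$$2\sqrt{S/K}\;\sum_{g\ge2}g^{3/2}\,|\mu(g)-\mu'(g)|^{1/2}.$$

The first element of a flow looks like a singleton until the second one arrives. We use this to break flows apart one element at a time, starting from the front. Let $e_g$ be the profile that equals one at $g$ and zero elsewhere.

**Lemma 5** *For any profile $\nu$, any $g\ge2$ and any $\delta\ge0$, the final states on $\mathcal S(\nu+Ke_1+\delta e_g)$ and $\mathcal S(\nu+(K+g\delta)e_1)$ are within distance $2g^{3/2}\sqrt{S\delta/K}$.*

*Proof* The first stream consists of the flows from $\nu$, together with $N\sim\mathrm{Poisson}(K)$ singletons and $R\sim\mathrm{Poisson}(\delta)$ *special* flows of size $g$. For $0\le a\le g-1$, let $H_a$ be the stream obtained by giving fresh independent labels to the first $a$ elements of every special flow. We compare $H_{a-1}$ with $H_a$.

Call the first $a$ elements of a special flow its *head*, and the rest its *tail*. Condition on $N$, on $R$, on the positions and labels of the elements from $\nu$, and on the positions of each tail. These data have the same law in both streams. Call the other positions *free*.

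Number the special flows in the order in which their tails begin. Let $n_c$ be the number of free positions before tail $c$, and put $v_c=n_c-a(c-1)$. All placements of disjoint heads before their tails are equally likely. Since $n_1\le n_2\le\cdots$, we may generate the heads in order, taking head $c$ to be a uniform $a$-subset of the $v_c$ unused free positions before tail $c$.

In both streams the labels $x_v$ of the free positions $v$ are independent and uniform. In $H_a$, the label $y_c$ of tail $c$ is fresh. In $H_{a-1}$ it equals $x_J$, where $J$ is the last position of head $c$.

Let $\Pi_c$ be the memory state just before tail $c$ begins, and let $\Pi_{R+1}$ be the final state. Put $\Sigma_c=(\Pi_c,y_1,\dots,y_{c-1})$. The law of $\Sigma_1$ is the same in both streams. In both, $\Sigma_{c+1}$ is the same function of $(\Sigma_c,y_c)$ and of new independent labels. Also, $y_c$ is uniform under $H_{a-1}$. The chain rule and data processing therefore bound the Kullback–Leibler divergence of the final state under $H_{a-1}$ from that under $H_a$ by

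$$\sum_{c=1}^RI(y_c;\Sigma_c),$$

where information is measured in bits under $H_{a-1}$.

Let $\mathcal H$ consist of the positions and labels of heads $1,\dots,c-1$. It determines $y_1,\dots,y_{c-1}$. Given $\mathcal H$, the labels of the $v_c$ unused positions are independent and uniform, so their mutual informations with $\Pi_c$ sum to at most $S$. Given $\mathcal H$, the position $J$ is independent of those labels and $\Pi_c$ jointly, and it takes each value with probability at most $a/v_c$. Hence

$$I(y_c;\Sigma_c)\le I(x_J;\Pi_c\mid\mathcal H,J)\le aS/v_c .$$

We now average over the conditioning. We have $v_c\ge1+N_c$, where $N_c$ counts those of the $N$ singletons that precede tail $c$. Since we sum over all special flows, their numbering no longer matters.

The tail of a given special flow begins at a time $\xi$ that is the $(a+1)$st smallest of $g$ uniform variables, so $\mathbb E[1/\xi]=g/a$. Given $\xi$, the number $N'$ of earlier singletons is $\mathrm{Poisson}(K\xi)$, and $\mathbb E[1/(1+N')\mid\xi]\le1/(K\xi)$. The expected divergence is therefore at most $Sg\delta/K$. By Pinsker's and Jensen's inequalities, the final states on $H_0$ and $H_{g-1}$ are within distance $(g-1)\sqrt{Sg\delta/K}$.

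Apart from $\nu$, the stream $H_{g-1}$ has $N+gR$ singletons. The target stream has $N+R'$, where $R'\sim\mathrm{Poisson}(g\delta)$ is independent. By unimodality, $\mathrm{TV}(N,N+1)=\max_x\Pr[N=x]\le K^{-1/2}$. These two streams are thus within distance

$$\frac{\mathbb E|gR-R'|}{\sqrt K}\le\sqrt{\frac{(g^2+g)\delta}K}\le g^{3/2}\sqrt{\delta/K}.$$

Adding the two bounds proves the lemma. □

*Proof of Theorem 2* Let $\mu^\circ$ equal $\min(\mu(g),\mu'(g))$ for $g\ge2$, with $\mu^\circ(1)$ chosen to preserve the mass. Starting from $\mu$, use Lemma 5 to convert the excess flows of sizes $2,3,\dots$ into singletons. The weight on singletons never falls below $K$. The resulting profiles converge to $\mu^\circ$ in $\ell_1$, so (9) lets us pass to the limit. Do the same from $\mu'$, and apply the triangle inequality. □

## 5 Lower Bounds

**Theorem 3** *There are constants $c,C>0$ with the following property. Suppose that $m\ge CT$ if $k>1$, that $m\ge C\alpha^2T$ if $k<1$, and that $n\ge Cm/p$. If there is an $\alpha$-estimator with $S$ bits, then $\alpha\ge c\alpha^*$ and $S=\tilde\Omega(S_c(\alpha))$.*

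Put $B=C_1\alpha^{1/\gamma}$ and $T'=C_2T$ for new large constants $C_1$ and $C_2$. The constant $C$ is chosen after them. For large $C_1$ we have $2j\le f_*\le B/4$. Let $h=\lfloor D/20\rfloor$. The construction below assumes

$$pf_*\le1\qquad\text{and}\qquad j+h\ge1 .\tag{10}$$

The other cases are handled in Section 5.2.

### 5.1 The Hard Streams

One stream will owe its large moment to flows of size about $f_*$. We disguise these flows using flows of constant size and, when $h\ge1$, flows of size $\Omega(B)$.

Let $\Lambda_0=\{1,\dots,j\}\cup\{f_*\}$. Let $\Lambda_1=\{B/2\}\cup\{t^2B:1\le t\le h\}$ if $h\ge1$, and $\Lambda_1=\emptyset$ otherwise. Put $\tau=T'B^{1-\theta}$. For $\lambda\in\Lambda=\Lambda_0\cup\Lambda_1$, define

$$\sigma(\lambda)=\pm\,\frac{\tau\prod_{z\in\Lambda_1}z}{\lambda\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}(\lambda-\lambda')},$$

with one global sign chosen so that $\sigma(f_*)>0$.

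**Lemma 6** *We have $\sum_\lambda\sigma(\lambda)\lambda^\ell=0$ for all integers $1\le\ell\le j+h$. Moreover, with constants independent of $C_1$ and $C_2$,*

$$\sigma(f_*)f_*^k\asymp AT',\qquad\sum_{\lambda\ne f_*}|\sigma(\lambda)|\lambda^k\lesssim T',\qquad\sum_\lambda|\sigma(\lambda)|\lambda^{j+1}\lesssim\tau .$$

*Proof* The sum $\sum_\lambda\sigma(\lambda)\lambda^\ell$ is a multiple of the divided difference of $x^{\ell-1}$ on $\Lambda$. It vanishes because $\ell-1\le|\Lambda|-2$.

For $\lambda\in\Lambda_0$ we have $\sum_{z\in\Lambda_1}\lambda/z\le(2+\pi^2/6)/4<1$, so $\prod_{z\in\Lambda_1}(1-\lambda/z)\asymp1$. Hence $\sigma(f_*)\asymp\tau f_*^{-j-1}$. Likewise $|\sigma(\lambda)|\asymp\tau/f_*=T'$ for $1\le\lambda\le j$.

For $z\in\Lambda_1$, every $\lambda\in\Lambda_0$ satisfies $z-\lambda\ge z/2$. Therefore

$$|\sigma(z)|\lesssim\tau z^{-j-1}\Big/\prod_{z'\in\Lambda_1\setminus\{z\}}|1-z/z'| .$$

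For $z=B/2$ the product is at least $1-\pi^2/12$. For $z=t^2B$ it equals

$$(2t^2-1)\,\frac{(h-t)!\,(h+t)!}{2\,(h!)^2}\ge\frac{t^2}2 .$$

Thus $|\sigma(z)|\lesssim\tau Bz^{-j-2}$. Summing over $\Lambda_1$ gives $\sum_z|\sigma(z)|z^{j+1}\lesssim\tau$ and $\sum_z|\sigma(z)|z^k\lesssim\tau B^{\theta-1}=T'$. The three estimates follow, using $A=(B/f_*)^{1-\theta}$. □

Let $\lambda_0=1$ if $k>1$, and $\lambda_0=1/p$ if $k<1$. Define weights $w_\pm(\lambda)=\max(\pm\sigma(\lambda),0)$, and add to both a *background* weight $T'\lambda_0^{-k}$ at $\lambda_0$. Let

$$\mu_\pm(g)=\sum_\lambda w_\pm(\lambda)\,\frac{e^{-\lambda}\lambda^g}{g!},\qquad\nu_\pm(g)=\sum_\lambda w_\pm(\lambda)\,\frac{e^{-p\lambda}(p\lambda)^g}{g!}.$$

The hard streams are $P_\pm=\mathcal S(\mu_\pm)$. By Poisson thinning, their samples are distributed as $\mathcal S(\nu_\pm)$. The profiles $\nu_\pm$ have equal mass, by Lemma 6 with $\ell=1$. The background gives $\nu_\pm(1)\ge K:=T'p^{k'}/e$.

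**Lemma 7** *With probability at least $0.96$, $P_+$ has length at most $n$ and $F_k(P_+)\gtrsim AT'$. With probability at least $0.96$, $P_-$ has length at most $n$ and $F_k(P_-)\asymp T'$. The constants are independent of $C_1$ and $C_2$.*

*Proof* Consider a weight $w\le m$ at a point $\lambda\ge1$. Each label independently receives from it a flow of size at least $\lambda/2$ with probability $\gtrsim w/m$. If $w$ exceeds a large constant, it follows that $F_k\gtrsim w\lambda^k$ with probability $0.99$.

Apply this to the background in $P_-$, and to $\sigma(f_*)\asymp AT'f_*^{-k}$ in $P_+$. Both weights are $\gtrsim T'p^k\ge C_2$, and both are at most $m$ by the hypothesis on $m$. This proves the two lower estimates.

Let $x_1,x_2,\dots$ be the flow sizes in $P_-$. By Lemma 6, $\mathbb E\sum_ax_a^k\lesssim\sum_\lambda w_-(\lambda)\lambda^k\lesssim T'$. So $\sum_ax_a^k\lesssim T'$ with probability $0.99$. For $k<1$ this bounds $F_k(P_-)$, by subadditivity.

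For $k>1$ we use Rosenthal's inequality [18], which states that independent nonnegative variables satisfy $\mathbb E(\sum X_a)^k\lesssim\sum\mathbb EX_a^k+(\sum\mathbb EX_a)^k$. Applying it to each label, with the flow sizes fixed, gives

$$\mathbb E[F_k(P_-)\mid x_1,x_2,\dots]\lesssim\sum_ax_a^k+m^{1-k}\Big(\sum_ax_a\Big)^k\lesssim T' .$$

Finally, by Lemma 6 the expected lengths $\sum_\lambda w_\pm(\lambda)\lambda$ are $O(T')$ for $k>1$ and $O(AT'+T'/p)$ for $k<1$. Both bounds are $O(m/p)$. Markov's inequality completes the proof. □

**Lemma 8** $\ \sum_{g\ge1}2^g|\nu_+(g)-\nu_-(g)|\lesssim T'p^kD^{\theta-1}2^{-h}$.

*Proof* Expanding the exponential gives

$$\nu_+(g)-\nu_-(g)=\sum_{\ell\ge g}(-1)^{\ell-g}\binom\ell g\frac{p^\ell}{\ell!}\sum_\lambda\sigma(\lambda)\lambda^\ell .$$

Let $\bar\lambda=\max\Lambda$. By Lemma 6, the inner sum vanishes for $\ell\le j+h$ and is $O(\tau\bar\lambda^{\ell-j-1})$ otherwise. Since $\sum_g2^g\binom\ell g\le3^\ell$, the quantity in the lemma is at most a constant times

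$$\tau p^{j+1}\sum_{a\ge h}\frac{(3p\bar\lambda)^a}{a!}.$$

If $h=0$, then $p\bar\lambda=pf_*\le1$ and the series is at most $e^3$. If $h\ge1$, then $3p\bar\lambda=3h^2/D\le3h/20$, and the $a$th term is at most $(3e/20)^a\le2^{-a}$. Finally, $\tau p^{j+1}=T'p^kD^{\theta-1}$. □

### 5.2 Proof of Theorem 3

First assume (10). Choose $C_1$ and $C_2$ so that, on the events of Lemma 7, both streams satisfy the promise and the bounds on their moments are separated by a factor greater than $\alpha^2$. An $\alpha$-estimator then distinguishes $\mathcal S(\nu_+)$ from $\mathcal S(\nu_-)$ with advantage at least $1/4$. Fix its random string so that this remains true.

By (9) and Lemma 8, $D^{1-\theta}2^h\lesssim p^kT$. Hence $d\lesssim\ln(2p^kT)$, which gives $\alpha\gtrsim\alpha^*$.

By Theorem 2 and the Cauchy–Schwarz inequality,

$$1\lesssim\frac SK\sum_g2^g|\nu_+(g)-\nu_-(g)| .$$

Lemma 8 now gives $S\gtrsim p^{k'-k}D^{1-\theta}2^h$. Since $D\asymp d$, this is the middle term of (1), with no logarithmic loss.

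If (10) fails, then $D<20$, so $\alpha\gtrsim p^{-\gamma}\gtrsim\alpha^*$. For $k<1$ the middle term of (1) is then $O(1)$. For $k>1$ we have $pf_*>1$, and by (2) the middle term is $O(p^{-j}/f_*)$. This is $O(1)$ when $j=1$. When $j\ge2$ it is dominated by the last term of (1), because $m\ge p^{-k}$ gives

$$p^{-j}/f_*\le p^{1-k}/A\le m^{1-2/k}/(pA^{2/k}).$$

It remains to obtain the last term for $k>2$. We use the following result.

**Theorem 4 (Lovett and Zhang [14, Theorem 1.2])** *Consider streams of $t$ elements from a domain of size $\Omega(t^2)$. In the uniform case the elements are independent and uniform. In the planted case a uniform needle is chosen, and each element is independently replaced by it with probability $\pi$. A one-pass algorithm with $S$ bits that distinguishes the cases with sufficiently small constant error satisfies $\pi^2St\log t=\Omega(1)$.*

Let $\pi=C_3\alpha^{2/k}m^{1/k-1}$ for a large constant $C_3$. The last term of (1) is then $\asymp1/(\pi^2pm)$. If $\pi>1$ this is $O(1)$, so assume $\pi\le1$.

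Let $P$ be a uniform or planted stream of length $m$ over $[m]$. It satisfies the promise. With probability $0.99$, we have $F_k=O(m)$ in the uniform case and $F_k\ge(\pi m/2)^k=(C_3/2)^k\alpha^2m$ in the planted case. The estimator therefore separates the cases.

The sample of $P$ is a stream of the same kind with length $\mathrm{Bin}(m,p)$, which is at most $100pm$ with probability $0.99$. Now take an instance of Theorem 4 whose domain size is a large multiple of $m$, and split it into blocks of length $\lceil100pm\rceil$. In each block, add a fresh random shift to the labels, reduce them modulo $m$, and feed a prefix of length $\mathrm{Bin}(m,p)$ to the estimator.

Given the needle, these tests are independent, and each errs with probability at most $1/3+0.02$. A majority over a constant number of blocks has the error required by Theorem 4. It uses $t=O(pm)$ elements and $S+O(\log m)$ bits. Hence $S=\tilde\Omega(1/(\pi^2pm))$, as required. □

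## 6 Conclusion

On a sampled stream, a non-integer moment can be approximated to a factor of order $p^{-\gamma}$ with space polynomial in $1/p$. Smaller factors cost space exponential in $1/(p\alpha^{1/\gamma})$, until the sample itself runs out of information at $\alpha^*$. Several questions remain.

- Our upper and lower bounds have different constants in the exponent $e^{\Theta(d)}$. What is the right constant?
- Our constants depend on $k$. Is there a space bound that remains tight as $k$ approaches an integer, as [2] obtains for sample complexity?
- Theorem 2 uses the one-pass restriction when it reveals the labels of the tails in order. Does a similar bound hold for several passes over the same sample?
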